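\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[1]

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\DD}{\mathbb D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\tT}{\widetilde{\mathcal T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\fh}{\hat f_{h,\mathrm{RF}}}
\newcommand{\fs}{f^{\star}}
\newcommand{\vm}{\mathbf m}
\newcommand{\vM}{\mathbf M}
\newcommand{\vs}{\mathbf s}

\title{The Sharp Risk of Smoothed Kernel Quantile Regression\\ with Random Features}
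\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolution smoothing and random features turn kernel quantile regression into a problem that a network of agents can solve efficiently. The available error bound for the resulting estimator has variance term $\cN(\lambda)/N$, where $N$ is the sample size and $\cN(\lambda)=\sum_j\mu_j/(\mu_j+\lambda)$ is the effective dimension. We show that the variance is governed by the smaller quantity $\cN_2(\lambda)=\sum_j\mu_j^2/(\mu_j+\lambda)^2$. Our nonasymptotic bound concerns the same estimator, needs no further distributional assumption, allows less regularization, and covers the unsmoothed check loss. We prove lower bounds that match its bias and variance for each kernel and each target, and we show that a further term, caused by the asymmetry of the loss, cannot be removed. When that term is negligible, we linearize the estimator and obtain its error with the exact constant. For the Gaussian kernel in growing dimension, the earlier bound is never smaller than order $N^{-1/2}$. The new bound is polynomially smaller, equals the minimax rate, and can be as small as $N^{-1}$.
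\end{abstract}

\section{Introduction}

Quantile regression (QR) in a reproducing kernel Hilbert space (RKHS) estimates nonlinear conditional quantiles without moment assumptions on the response \citep{li2007}. Two devices make it practical when the data are large or are held by many agents. Convolution smoothing gives the check loss a Lipschitz derivative \citep{fernandes2021,he2023}, and random features (RFs) replace the data-dependent kernel basis by a shared finite one \citep{rahimi2007}. \citet{chang2026} combine the two and give decentralized algorithms that converge linearly to a single estimator $\fh$. The accuracy that such a network can reach is therefore the accuracy of $\fh$.

The main statistical theorem of \citet{chang2026} bounds the squared $L^2$ error of $\fh$ by $\lambda^{2r}+\cN(\lambda)/N$. Here $\lambda$ is the regularization parameter, $r$ measures the smoothness of the target, and $\cN(\lambda)$ is the effective dimension. A linear approximation of the estimator suggests that this is too large. A kernel eigenvalue $\mu_j\ll\lambda$ adds about $\mu_j/\lambda$ to $\cN(\lambda)$, but should add only $(\mu_j/\lambda)^2$ to $N$ times the variance. The difference is large when much of the trace sits in small eigenvalues, as happens with many covariates. The usual proofs cannot detect it, because they control the $L^2$ error together with $\lambda$ times the squared RKHS error, and in the linear approximation this sum has order $\cN(\lambda)/N$. A Taylor expansion does not help directly either, since the check loss has no useful Hessian.

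We prove that the second-order effective dimension $\cN_2(\lambda)$ can replace $\cN(\lambda)$, up to explicit higher-order terms. The resulting theorem contains that of \citet{chang2026}. We complement it with lower bounds for the same estimator and with an asymptotically exact formula for its error. The proofs compare $\fh$ with a random pilot that is linear in the scores, so that the contribution of order $\cN(\lambda)/N$ cancels exactly. We control the loss at the pilot by conditioning on the signs of the noise. We obtain curvature from subgradients on a net whose log-cardinality is $O(\cN_2(\lambda))$.

Earlier analyses of kernel QR rest on $\cN(\lambda)$ or on a polynomial bound for it \citep{lian2022,wangfeng2024}. The same quantity, or a weighted or supremum version of it, drives the theory for self-concordant losses \citep{marteau2019}, for general kernel M-estimators \citep{kalogridis2026}, and for ridge regression with bounded RFs \citep{rudi2017,wang2026}. For the squared loss, where the estimator has a closed form, the role of $\cN_2(\lambda)$ is well known \citep{hsu2014}. The closest such result is that of \citet{zhang2024}, who obtain matching bounds for kernel ridge regression under a condition on the eigenfunctions. \citet{defilippis2024} give exact formulas for RF ridge regression under concentration assumptions. To our knowledge, no bound of this kind was available for the check loss under boundedness of the kernel alone. The asymmetry term in our bound is the kernel counterpart of the coverage bias of linear QR \citep{bai2021,gibbs2025}. Our treatment of the RF bias uses the interpolation argument of \citet{rudi2017}, and the last step of the linearization is the classical convexity argument of \citet{pollard1991}.

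We illustrate the gain with the Gaussian kernel when the dimension grows as a power of $N$. There the new bound improves the exponent of $N$ and is minimax optimal. For a fixed kernel with polynomially decaying eigenvalues, the earlier rate is already minimax \citep{caponnetto2007}. In that setting our contribution is the lower bound for each target and the exact constant.

Section~\ref{sec:setup} defines the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:gauss} treats the Gaussian kernel. The proofs are in the supplementary material that follows the main text.

\emph{Notation.} For functions, $\|\cdot\|_d$ is the norm of $L^d(\PP_X)$, where $\PP_X$ is the covariate distribution. We write $\|\cdot\|$ for other Hilbert norms and for the operator norm, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. A subscript $\lambda$ on an operator means that $\lambda$ times the identity is added to it. Unless stated otherwise, the constants $c,C,C_0,h_0>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\tau$, on the constants in Conditions~\ref{c:feat}--\ref{c:K}, and on the constant $A$ of Theorem~\ref{thm:upper} where it appears. In particular they do not depend on the dimension or on the spectrum. We write $a_N\ll b_N$ if $a_N/b_N\to0$.

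\section{Smoothed Quantile Regression in the RF Space}\label{sec:setup}

\subsection{Problem Formulation}

Let $(x_i,y_i)$, $i=1,\dots,N$, be independent copies of $(x,y)$, with $x$ in a compact set $\mathcal X\subseteq\mathbb R^p$. Fix $\tau\in(0,1)$, and let $\fs(x)$ be the conditional $\tau$-th quantile of $y$. With $\rho_\tau(u)=u\{\tau-I(u<0)\}$, the smoothed check loss is
\[
\rho_{\tau,h}(u)=\E\rho_\tau(u+hU),
\]
where $U$ has density $K$ and is independent of everything else. We allow $h=0$, which gives the check loss itself.

Let $k(x,x')=\E_\omega\{\phi(x,\omega)\phi(x',\omega)\}$ be a kernel with RKHS $\mathcal H$. Draw $\omega_1,\dots,\omega_L$ independently of each other and of the data, and put $z(x)=L^{-1/2}(\phi(x,\omega_l))_{l=1}^L$. Writing $f_\beta=\langle\beta,z(\cdot)\rangle$, the estimator is
\begin{equation}\label{eq:est}
\fh=f_{\hat\beta},\qquad
\hat\beta=\arg\min_\beta\widehat{\mathcal L}(\beta),\qquad
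\widehat{\mathcal L}(\beta)=\frac1N\sum_{i=1}^N\rho_{\tau,h}(y_i-f_\beta(x_i))+\lambda\|\beta\|^2 .
\end{equation}
This is the consensus solution computed by the algorithms of \citet{chang2026}. The full-kernel estimator is the case $L=\infty$, in which $z(x)=k(x,\cdot)\in\mathcal H$ and $1/L=0$. All three theorems below include this case.

\subsection{Spectral Quantities}

Let $\cT$ be the integral operator of $k$ on $L^2(\PP_X)$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Define
\[
\cN(\lambda)=\sum_j\frac{\mu_j}{\mu_j+\lambda},\qquad
\cN_2(\lambda)=\sum_j\Big(\frac{\mu_j}{\mu_j+\lambda}\Big)^2,\qquad
\cB(\lambda)=\|\lambda\cT_\lambda^{-1}\fs\|_2^2 .
\]
The last quantity is the squared regularization bias. We always have $\cN_2(\lambda)\le\cN(\lambda)$, and $\cN_2(\lambda)$ can be bounded while $\cN(\lambda)\asymp1/\lambda$. We drop the argument $\lambda$ when it is clear.

\section{Theoretical Analysis}\label{sec:theory}

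\subsection{An Upper Bound with the Second-order Effective Dimension}

The following conditions are implied by Conditions 1--5 of \citet{chang2026}.

\begin{condition}[Bounded features]\label{c:feat}
The function $\phi$ is continuous and $|\phi|\le\kappa$.
\end{condition}

\begin{condition}[Source condition]\label{c:source}
We have $\fs=\cT^rg^\star$, where $r\in[1/2,1]$ and $\|g^\star\|_2\le R_0$.
\end{condition}

This condition gives $\cB(\lambda)\le R_0^2\lambda^{2r}$, $\|\fs\|_\infty\lesssim1$ and $\langle\fs,\cT_\lambda^{-1}\fs\rangle\lesssim1$.

\begin{condition}[Conditional density]\label{c:dens}
Almost surely in $x$, the noise $\varepsilon=y-\fs(x)$ has an $l_0$-Lipschitz conditional density $f_{\varepsilon|x}$. This density is at most $\bar f$ everywhere and at least $\underline f>0$ on $[-M_1,M_1]$.
\end{condition}

\begin{condition}[Smoothing kernel]\label{c:K}
The density $K$ is symmetric and $\kappa_2=\E U^2<\infty$.
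\end{condition}

For comparison, Theorem 1 of \citet{chang2026} assumes $\cN\gtrsim1$, $\lambda^{r-1/2}\lesssim1$ and
\begin{equation}\label{eq:oldcond}
h^2\le\lambda^r,\qquad L\ge C\lambda^{-1}\cN^{2r-1}t,\qquad \lambda\ge(\cN+t)/N .
\end{equation}
It concludes that, with probability at least $1-C\cN e^{-t}$,
\begin{equation}\label{eq:old}
\|\fh-\fs\|_2^2\lesssim\lambda^{2r}+(\cN+t)/N .
\end{equation}
Our bound is expressed through
\begin{equation}\label{eq:delta}
\delta^2=\cB(\lambda)+h^4+\frac{\cN_2(\lambda)}N+\frac{\cN(\lambda)}{\lambda N^2}
+\frac1L\Big[\frac{\cN(\lambda)}{\lambda N}+\{\lambda\cN(\lambda)\}^{2r-1}\Big].
\end{equation}

\begin{thm}\label{thm:upper}
Let Conditions~\ref{c:feat}--\ref{c:K} hold and fix $A\ge1$. Let $t\ge1$, $0<\lambda\le1$ and $0\le h\le h_0$ satisfy
\[
L\lambda\ge C_0\{t+\log(2+\cN(\lambda))\}\qquad\text{and}\qquad\delta^2+t/N\le A\lambda .
\]
Then, with probability at least $1-Ce^{-t}$ over the data and the features,
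\[
\|\fh-\fs\|_2^2\lesssim\delta^2+t/N .
\]
\end{thm}

Theorem~\ref{thm:upper} contains \eqref{eq:old}. To see this, note that \eqref{eq:old} has content only when $t\ge\log(2+\cN)$. It is also trivial when $\lambda\gtrsim1$, because $\|\fh\|_\infty\le\kappa^2/\lambda$, so we may assume $\lambda\le1$ and $h\le h_0$. Substituting \eqref{eq:oldcond} into \eqref{eq:delta} then verifies the hypotheses of Theorem~\ref{thm:upper} and gives
\[
\|\fh-\fs\|_2^2\lesssim\lambda^{2r}+\frac{\cN_2+\cN^{2-2r}+t}{N}.
\]
For $r=1$, the quantity $\cN$ has been replaced by $\cN_2$ with no change in the tuning. For $r<1$, the term $\cN^{2-2r}$ comes from the RFs, and it disappears once $L\gtrsim\cN/(\lambda\cN_2)$.

The theorem also removes the requirement $\lambda\ge\cN/N$. It asks only that the error bound itself be $O(\lambda)$. Finally, it has the actual bias $\cB(\lambda)$ in place of $\lambda^{2r}$, and it imposes no lower bound on $h$.

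\subsection{Lower Bounds}

The next result holds for each kernel, design and target, and not only for a least favourable one.

\begin{thm}\label{thm:lower}
Let Conditions~\ref{c:feat}--\ref{c:K} hold. If $0<\lambda\le\min(1,\mu_1)$, $0\le h\le h_0$ and $L\lambda\ge C\log(2+\cN(\lambda))$ for a sufficiently large $C$, then
\[
\E\|\fh-\fs\|_2^2\ge c\Big\{\cB(\lambda)+\frac{\cN_2(\lambda)}N+\frac{\cN(\lambda)^2}{NL}\Big\}-C\Big\{h^4+\frac{\cN(\lambda)}{\lambda N^2}\Big\}.
\]
\end{thm}

The terms $\cB$ and $\cN_2/N$ in \eqref{eq:delta} are therefore sharp whenever they dominate the subtracted terms. Note that $\cN/(\lambda N^2)\le1/N$ under \eqref{eq:oldcond}. The RF variance $\cN/(\lambda NL)$ is matched when $\lambda\cN\asymp1$. We do not claim a general lower bound for the last term of \eqref{eq:delta}. The following example shows that $\cN/(\lambda N^2)$ can be the leading term of the error.

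\begin{prop}\label{prop:asym}
Let $x$ be uniform on $N^3$ points and $k(x,x')=1+I(x=x')$. Let $y$ be independent of $x$, with a fixed law that satisfies Condition~\ref{c:dens} with $\fs=0$. Take $L=\infty$, $h=0$ and $N^{-2/3}\le\lambda\ll N^{-1/2}$. Then $\cB+\cN_2/N\ll\cN/(\lambda N^2)\lesssim\lambda$, and
\[
\|\fh-\fs\|_2^2=\Big\{\frac{(1-2\tau)^2}{16}+o_{\PP}(1)\Big\}\frac{\cN(\lambda)}{\lambda N^2}.
\]
\end{prop}

For $\tau\ne1/2$, the error is thus not described by the least-squares expression $\cB+\cN_2/N$. Each observation pulls the fit at its own covariate towards itself, and the upward and downward pulls have the unequal strengths $\tau$ and $1-\tau$.

\subsection{Linearization and the Exact Error}

When the asymmetry term is negligible, the constant can be identified. Let $W(x)=f_{\varepsilon|x}(0)$, and let $q(x)$ be the conditional $\tau$-th quantile of $y+hU$, so that $q=\fs$ when $h=0$. Given the features, put
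\begin{gather*}
\Sigma=\E\{z(x)\otimes z(x)\},\qquad H=\E\{W(x)\,z(x)\otimes z(x)\},\qquad
\bar\beta=H_{2\lambda}^{-1}\E\{W(x)q(x)z(x)\},\\
\psi_i=\PP\{y_i+hU\le q(x_i)\mid x_i,y_i\}-\tau,\qquad
\xi=\frac1N\sum_{i=1}^N\psi_iz(x_i),\qquad
\beta_{\rm lin}=\bar\beta-H_{2\lambda}^{-1}\xi .
\end{gather*}

\begin{thm}\label{thm:exact}
Let $N\to\infty$, with Conditions~\ref{c:feat}--\ref{c:K} holding for fixed constants. Suppose that $r>1/2$, or that $k$, $\PP_X$ and $\fs$ do not depend on $N$. Assume that $\lambda\to0$, $\lambda\le\mu_1$, $\log(2+\cN(\lambda))\ll L\lambda$ and
\[
\frac1N+\frac{\cN(\lambda)}{\lambda N^2}\ll\delta^2\ll\lambda .
\]
Then $\|\fh-f_{\beta_{\rm lin}}\|_2=o_\PP(\delta)$, and
\[
\|\fh-\fs\|_2^2=\|f_{\bar\beta}-\fs\|_2^2+\frac{\tau(1-\tau)}N\Tr\{(\Sigma H_{2\lambda}^{-1})^2\}+o_\PP(\delta^2).
\]
\end{thm}

With probability tending to one, the trace is at least $c\,\cN_2$ (see Lemma~\ref{lem:rf} and \eqref{eq:Gamma}). The formula therefore has vanishing relative error whenever $\delta^2\lesssim\cN_2/N$. This covers the classical case $\mu_j\asymp j^{-\alpha}$ with $\alpha>1$ and $r>1/2$, at the rate-optimal choice $\lambda\asymp N^{-\alpha/(2r\alpha+1)}$ and with $h$ and $L$ as in \eqref{eq:oldcond}. In that case Theorem~\ref{thm:exact} turns \eqref{eq:old} into an asymptotic equality. No smoothness of $W$ is needed.

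\section{An Application to the Gaussian Kernel in Growing Dimension}\label{sec:gauss}

Let $x$ be uniform on $\{-1,1\}^p$, and use random Fourier features for $k(x,x')=\exp\{-\|x-x'\|^2/(2p)\}$. Condition~\ref{c:feat} holds with $\kappa=\sqrt2$ for every $p$. Let $N\asymp p^\theta$, where $\theta>0$ is fixed and is not an even integer. Put
\[
j=\lfloor\theta/2\rfloor,\qquad \epsilon_N^2=p^j/N+p^{-j-1}\asymp N^{-1/2}\,p^{-\operatorname{dist}(\theta/2,\mathbb Z)} .
\]
Constants in this section may also depend on $\theta$ and on the constants in $N\asymp p^\theta$.

\begin{cor}\label{cor:gauss}
Let Conditions~\ref{c:source}--\ref{c:K} hold with $r=1/2$, and let $N$ be sufficiently large.
\begin{enumerate}
\item[(a)] If $\lambda=N^{-1/2}$, $h^2\le\epsilon_N$, $L\ge\epsilon_N^{-2}$ and $1\le t\le\log N$, then $\|\fh-\fs\|_2^2\lesssim\epsilon_N^2+t/N$ with probability at least $1-Ce^{-t}$.
\item[(b)] Let the noise be Gaussian with unit variance. For every estimator there is a target with $\|g^\star\|_2\le1$ at which its squared error exceeds $c\,\epsilon_N^2$ with probability at least $c$.
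\item[(c)] The right side of \eqref{eq:old} is at least $cN^{-1/2}$ for every $\lambda>0$.
\end{enumerate}
\end{cor}

Thus $\fh$ is minimax optimal here, at a rate polynomially faster than \eqref{eq:old}. Table~\ref{tab} gives three cases. Rates of this form are known for least squares on the sphere \citep{lu2023,zhang2024}.

\begin{table}[ht]
\centering
\caption{Squared error rates for the Gaussian kernel with $r=1/2$.}\label{tab}
\begin{tabular}{@{}lccc@{}}
\toprule
& $p\asymp N$ & $p\asymp N^{1/3}$ & $p\asymp N^{1/5}$\\
\midrule
Best rate from \eqref{eq:old} & $N^{-1/2}$ & $N^{-1/2}$ & $N^{-1/2}$\\
Theorem~\ref{thm:upper} and minimax rate & $N^{-1}$ & $N^{-2/3}$ & $N^{-3/5}$\\
\bottomrule
\end{tabular}
\end{table}

The example also bears on the choice of $L$. At $\lambda=N^{-1/2}$ we have $\cN\asymp N^{1/2}$, and Theorem~\ref{thm:lower} bounds the expected error from below by $c/L-C(h^4+1/N)$. With $h$ as in (a), the choice $L\asymp N^{1/2}\log N$ suggested by \eqref{eq:oldcond} is therefore polynomially less accurate than the full kernel. The choice $L\asymp\epsilon_N^{-2}$ recovers the full-kernel rate.

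\appendix
\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Auxiliary Results}\label{app:aux}

In this section and the next, the features are fixed. We use only that $z$ takes values in a separable Hilbert space and that $\|z\|\le\kappa$. Let $\cS\beta=f_\beta\in L^2$, so that $\Sigma=\cS^*\cS$, and put $\tT=\cS\cS^*$. Let $\widetilde\cN$, $\widetilde\cN_2$ and $\widetilde\cB$ be the quantities of Section~\ref{sec:setup} with $\tT$ in place of $\cT$. When $L=\infty$, we have $\tT=\cT$. Write $z_i=z(x_i)$ and
\[
\|v\|_\lambda^2=\|f_v\|_2^2+\lambda\|v\|^2,\qquad w=\Sigma_\lambda^{-1/2}z(x),\qquad\cQ=\E(w\otimes w).
\]
Then
\begin{equation}\label{eq:w}
\|w\|^2\le\kappa^2/\lambda,\quad\|\cQ\|\le1,\quad\Tr\cQ=\widetilde\cN,\quad\|\cQ\|_\HS^2=\widetilde\cN_2,\quad\E\|w\|^4\le\kappa^2\widetilde\cN/\lambda .
\end{equation}

We use two published inequalities for the mean $\bar X$ of $n$ independent copies of $X$, where $\|X\|\le B$ and $t\ge1$. First, let $X$ be Hilbert-valued, with $\E\langle v,X\rangle^2\le\nu^2$ for all unit vectors $v$. The inequality of \citet{bousquet2002}, applied to the linear functionals of norm at most one, gives with probability at least $1-e^{-t}$
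\begin{equation}\label{eq:bous}
\|\bar X-\E X\|\lesssim(\E\|X\|^2/n)^{1/2}+\nu(t/n)^{1/2}+Bt/n .
\end{equation}
Second, let $X$ be a centred self-adjoint Hilbert--Schmidt operator with $\E X^2\preceq V$. Then, with probability at least $1-C(\Tr V/\|V\|)e^{-t}$,
\begin{equation}\label{eq:opbern}
\|\bar X\|\lesssim(\|V\|t/n)^{1/2}+Bt/n ;
\end{equation}
see \citet[Theorem 7.3.1]{tropp2015}, and \citet{minsker2017} for the passage from matrices to operators.

\begin{lem}\label{lem:cov}
Let $\widehat\cQ$ be the mean of $n$ independent copies of $w\otimes w$, and let $\gamma=\{t+\log(2+\Tr\cQ)\}/(n\lambda)$ with $t\ge1$. If $\gamma\lesssim1$, then with probability at least $1-Ce^{-t}$,
\[
\|\widehat\cQ-\cQ\|\lesssim\sqrt\gamma,\qquad
\Tr\widehat\cQ\lesssim\Tr\cQ+1,\qquad
\|\widehat\cQ\|_\HS^2\lesssim\|\cQ\|_\HS^2+\frac{\Tr\cQ}{n\lambda}+1 .
\]
\end{lem}

\begin{proof}
Apply \eqref{eq:opbern} to $w\otimes w-\cQ$ at level $t+\log(2+\Tr\cQ)$, with $V=(\kappa^2/\lambda)(\cQ+\Pi_1)$ for a rank-one projection $\Pi_1$. Since $\|V\|\le2\kappa^2/\lambda$ and $\Tr V/\|V\|\le\Tr\cQ+1$, the first bound follows. The second is \eqref{eq:bous} for the scalar $\|w\|^2$. For the third, apply \eqref{eq:bous} to $w\otimes w$ in the Hilbert--Schmidt norm and use \eqref{eq:w}. We may take $\nu^2=B=\kappa^2/\lambda$, because $\E\langle w,Fw\rangle^2\le(\kappa^2/\lambda)\E\|Fw\|^2\le(\kappa^2/\lambda)\|F\|_\HS^2$ for every operator $F$.
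\end{proof}

\begin{lem}\label{lem:net}
Let $\eta\in(0,1)$. Every nonempty set $\mathcal V\subseteq\{v:\|v\|_\lambda\le R\}$ has a subset $\mathcal U$ with $\log|\mathcal U|\le C_\eta\widetilde\cN_2$ such that each $v\in\mathcal V$ satisfies $\|f_{v-v'}\|_2\le\eta R$ for some $v'\in\mathcal U$.
\end{lem}

\begin{proof}
Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $\eta^2\lambda/16$. Its rank $d$ is at most $(1+16/\eta^2)^2\widetilde\cN_2$, and $\|f_{v-\Pi v}\|_2\le\eta R/4$ on $\mathcal V$. The functions $f_{\Pi v}$ lie in a $d$-dimensional ball of radius $R$. Choose a maximal $\mathcal U\subseteq\mathcal V$ on which they are $(\eta R/2)$-separated. Then $|\mathcal U|\le(1+4/\eta)^d$, and the triangle inequality gives the claim.
\end{proof}

\section{Decomposition of the Smoothed Loss}\label{app:loss}

\subsection{The Linear Term and the Remainder}

Let $h\le h_0$ with $h_0$ small. Given $x$, the density of $\varepsilon+hU$ is at most $\bar f$. By Chebyshev's inequality for $U$, it is at least $\underline f/2$ on $[-M_1/2,M_1/2]$. By Taylor's theorem and $\E U=0$, its distribution function at zero is within $l_0\kappa_2h^2/2$ of $\tau$. Hence
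\begin{equation}\label{eq:q}
\|q-\fs\|_\infty\le l_0\kappa_2h^2/\underline f\le M_1/4 .
\end{equation}
Let $U_i$ be independent copies of $U$, and put $\zeta_i=y_i+hU_i-q(x_i)$ and $s_i=I(\zeta_i\le0)-\tau$. Let $\E_U$ denote expectation over the $U_i$ only. Then $\psi_i=\E_Us_i$ and $\E(s_i\mid x_i)=0$. The function $G_x(u)=\PP(\zeta_i\le u\mid x_i=x)-\tau$ satisfies
\begin{equation}\label{eq:G}
|G_x(u)|\le\bar f|u|\ \text{ for all }u,\qquad uG_x(u)\ge\underline fu^2/2\ \text{ for }|u|\le M_1/4 .
\end{equation}
If $s_i'$ is formed with an independent copy of $U_i$, then $\PP(s_i\ne s_i'\mid x_i)\lesssim h$. Therefore
\begin{equation}\label{eq:psi}
\E(\psi_i^2\mid x_i)=\E(s_is_i'\mid x_i)=\tau(1-\tau)+O(h).
\end{equation}

The identity of \citet{knight1998} gives, up to a term that does not depend on $\beta$,
\begin{equation}\label{eq:knight}
\widehat{\mathcal L}(\beta)=\langle\xi,\beta\rangle+\lambda\|\beta\|^2+\DD_N(f_\beta-q),\qquad
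\DD_N(g)=\frac1N\sum_{i=1}^ND_i(g(x_i)),
\end{equation}
where
\[
D_i(u)=\int_0^uD_i'(v)\,\mathrm dv,\qquad D_i'(u)=\E_U\{I(\zeta_i\le u)-I(\zeta_i\le0)\}.
\]
Each $D_i$ is convex and nonnegative, vanishes at zero, and has subgradient $D_i'\in[-1,1]$. Put $\bar D_i(u)=D_i(u)+D_i(-u)=\E_U(|u|-|\zeta_i|)_+$. Then
\begin{equation}\label{eq:D}
\begin{gathered}
\bar D_i(u)\le|u|,\qquad\E\{\bar D_i(u)\mid x_i\}\le\bar fu^2,\\
\E\{D_i'(u)\mid x_i\}=G_{x_i}(u),\qquad\E\{D_i'(u)^2\mid x_i\}\le\bar f|u| .
\end{gathered}
\end{equation}

The next lemma shows that the remainder stays quadratic when its argument is a linear function of the scores of the same sample.

\begin{lem}\label{lem:pilot}
Let $\vm\in\mathbb R^N$ and $\vM\in\mathbb R^{N\times N}$ depend only on $\mathbf X=(x_1,\dots,x_N)$. Put $Z=\sum_i\bar D_i((\vm+\vM\bm\psi)_i)$ and $c_1=\bar f/\min(\tau,1-\tau)$. Then
\[
\E(Z\mid\mathbf X)\le c_1(\|\vm\|^2+\|\vM\|_\HS^2).
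\]
Moreover, $Z\lesssim\|\vm\|^2+\|\vM\|_\HS^2+(1+\|\vM\|^2)t$ with conditional probability at least $1-e^{-t}$.
\end{lem}

\begin{proof}
Condition on $\mathbf X$. Put $\mathbf u=\vm+\vM\vs$ and $Z'=\sum_i\bar D_i(u_i)$. The functions $\bar D_i$ are convex and do not depend on the realized $U_i$, so $Z\le\E_UZ'$. Given $\vs$, the vector $\mathbf u$ is fixed and the $y_i$ are independent. Each value of $s_i$ has probability at least $\min(\tau,1-\tau)$ and $\bar D_i\ge0$, so \eqref{eq:D} gives $\E\{\bar D_i(u_i)\mid\vs\}\le c_1u_i^2$. This proves the first claim.

Let $\vartheta\in(0,1]$ and $c_2=\max(1,2c_1)$. If $|u_i|\le1$, then $e^{\vartheta\bar D_i(u_i)}\le1+2\vartheta\bar D_i(u_i)$. If $|u_i|>1$, then $\bar D_i(u_i)\le u_i^2$. Together with Jensen's inequality, these facts give
\[
\E e^{\vartheta Z}\le\E e^{\vartheta Z'}\le\E e^{c_2\vartheta\|\mathbf u\|^2}\le e^{2c_2\vartheta\|\vm\|^2}\,\E e^{2c_2\vartheta\|\vM\vs\|^2}.
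\]
We bound the last factor as in \citet{hsu2012}. If $\mathbf g$ is standard Gaussian and $0\le a\|\vM\|^2\le1$, Hoeffding's lemma gives
\[
\E e^{a\|\vM\vs\|^2}=\E e^{\sqrt{2a}\langle\mathbf g,\vM\vs\rangle}\le\E e^{a\|\vM^\top\mathbf g\|^2/4}\le e^{a\|\vM\|_\HS^2/2}.
\]
Take $\vartheta=\{2c_2(1+\|\vM\|^2)\}^{-1}$ and apply Markov's inequality.
\end{proof}

\begin{lem}\label{lem:sub}
Fix $g\in L^2$ and $t'\ge1$, and put $\epsilon(t')=(\widetilde\cN^{1/2}+t')/(N\sqrt\lambda)$. With probability at least $1-e^{-t'}$, simultaneously for all $v$,
\[
\DD_N(g+f_v)\ge\DD_N(g)+\E\{G_x(g(x))f_v(x)\}-C\|v\|_\lambda\big[\{\|g\|_2\,\epsilon(t')\}^{1/2}+\epsilon(t')\big].
\]
\end{lem}

\begin{proof}
Let $X_i=D_i'(g(x_i))\Sigma_\lambda^{-1/2}z_i$. Convexity gives $\DD_N(g+f_v)\ge\DD_N(g)+\langle\bar X,\Sigma_\lambda^{1/2}v\rangle$. By \eqref{eq:D}, $\langle\E X,\Sigma_\lambda^{1/2}v\rangle=\E\{G_x(g(x))f_v(x)\}$. By \eqref{eq:w}, \eqref{eq:D} and the Cauchy--Schwarz inequality,
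\[
\E\|X\|^2\le\bar f\kappa\|g\|_2(\widetilde\cN/\lambda)^{1/2},\qquad
\sup_{\|v\|=1}\E\langle v,X\rangle^2\le\bar f\kappa\|g\|_2\lambda^{-1/2},\qquad\|X\|\le\kappa\lambda^{-1/2}.
\]
Now apply \eqref{eq:bous}.
\end{proof}

\subsection{The Comparison Inequality}

For $a\ge1$, define the pilot
\[
\beta_a=\arg\min_\beta\{\langle\xi,\beta\rangle+\lambda\|\beta\|^2+a\|f_\beta-\fs\|_2^2\}=\Sigma_{\lambda/a}^{-1}\{\cS^*\fs-\xi/(2a)\}.
\]
Put $e_a=f_{\beta_a}-\fs$, $\bar e_a=f_{\beta_a}-q$ and $\hat v=\hat\beta-\beta_a$. The first-order condition for the pilot is $\xi+2\lambda\beta_a=-2a\cS^*e_a$. Substituting it and \eqref{eq:knight} into $\widehat{\mathcal L}(\hat\beta)\le\widehat{\mathcal L}(\beta_a)$ gives
\begin{equation}\label{eq:basic}
\lambda\|\hat v\|^2+\DD_N(\bar e_a+f_{\hat v})\le2a\langle e_a,f_{\hat v}\rangle+\DD_N(\bar e_a).
\end{equation}
The vector $(\bar e_a(x_i))_{i}$ equals $\vm+\vM\bm\psi$, where
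\begin{equation}\label{eq:mM}
m_i=\langle z_i,\Sigma_{\lambda/a}^{-1}\cS^*\fs\rangle-q(x_i),\qquad
M_{il}=-\frac{\langle z_i,\Sigma_{\lambda/a}^{-1}z_l\rangle}{2aN}.
\end{equation}

\section{Random Feature Approximation}\label{app:rf}

Put $u=\cT_\lambda^{-1}\fs$ and $\tilde u=\tT_\lambda^{-1}\fs$, so that $\cB=\lambda^2\|u\|_2^2$ and $\widetilde\cB=\lambda^2\|\tilde u\|_2^2$.

\begin{lem}\label{lem:rf}
Let $t\ge1$ and $L\lambda\ge C_0\{t+\log(2+\cN)\}$.
\begin{enumerate}
\item[(a)] With probability at least $1-Ce^{-t}$, we have $\cT_\lambda/2\preceq\tT_\lambda\preceq3\cT_\lambda/2$ and
\begin{gather*}
\langle\fs,\tT_\lambda^{-1}\fs\rangle\lesssim1,\qquad\widetilde\cN\lesssim\cN+1,\qquad\widetilde\cN_2\lesssim\cN_2+\cN/(L\lambda)+1,\\
\widetilde\cB+\lambda\|\tT_\lambda^{1/2}(\tilde u-u)\|_2^2\lesssim\cB+(\lambda\cN)^{2r-1}/L .
\end{gather*}
\item[(b)] If also $\lambda\le\mu_1$, then $\widetilde\cB\ge\cB/4$ and $\widetilde\cN_2\gtrsim\cN_2+\cN^2/L$ outside a further event of probability at most $C/(L\lambda)$.
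\end{enumerate}
\end{lem}

\begin{proof}
We may assume $L<\infty$. The random element $\phi_\omega=\phi(\cdot,\omega)$ of $L^2$ has norm at most $\kappa$ and second moment $\cT$. Its empirical second moment is $\tT$. Thus Lemma~\ref{lem:cov} applies with $n=L$ and $w=\cT_\lambda^{-1/2}\phi_\omega$. In this proof $\cQ$ and $\widehat\cQ$ refer to this choice, so that $\Tr\cQ=\cN$ and $\|\cQ\|_\HS^2=\cN_2$.

(a) For large $C_0$ we get $\|\widehat\cQ-\cQ\|\le1/2$. This is the stated ordering, and it bounds $\langle\fs,\tT_\lambda^{-1}\fs\rangle$. It also places $\tT^{1/2}\tT_\lambda^{-1}\tT^{1/2}$ between $2/3$ and $2$ times $\tT^{1/2}\cT_\lambda^{-1}\tT^{1/2}$, which has the same nonzero eigenvalues as $\widehat\cQ$. Hence
\begin{equation}\label{eq:NQ}
\widetilde\cN\asymp\Tr\widehat\cQ,\qquad\widetilde\cN_2\asymp\|\widehat\cQ\|_\HS^2,
\end{equation}
and Lemma~\ref{lem:cov} bounds both.

Let $X=\langle\phi_\omega,u\rangle w$. Since $\tilde u-u=-\tT_\lambda^{-1}(\tT-\cT)u$, the ordering gives
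\[
\lambda^2\|\tilde u-u\|_2^2\le\lambda\|\tT_\lambda^{1/2}(\tilde u-u)\|_2^2\le2\lambda\|\bar X-\E X\|_2^2 .
\]
We bound $\E\|X\|_2^2$ by interpolation, following \citet{rudi2017}. Put $\mathcal G=\E(\|w\|_2^2\,w\otimes w)$. Then $\|\mathcal G\|\le\kappa^2/\lambda$ and $\|\mathcal G^{1/2}\cT^{1/2}\|^2\le\Tr(\cT\mathcal G)\le\kappa^2\cN$. Also $\cT_\lambda^{1/2}u=\cT^{r-1/2}g_0$ with $\|g_0\|_2\le R_0$. The Cordes inequality states that $\|F_1^sF_2^s\|\le\|F_1F_2\|^s$ for positive operators and $s\in[0,1]$. With $s=2r-1$, it yields
\[
\E\|X\|_2^2=\|\mathcal G^{1/2}\cT^{r-1/2}g_0\|_2^2\le R_0^2\,\|\mathcal G\|^{2-2r}\|\mathcal G^{1/2}\cT^{1/2}\|^{4r-2}\lesssim\lambda^{2r-2}\cN^{2r-1}.
\]
In \eqref{eq:bous} we may take $\nu=\kappa\|u\|_2$ and $B=\kappa^2\|u\|_2/\sqrt\lambda$. As $t\lesssim L\lambda$, we obtain $\lambda\|\bar X-\E X\|_2^2\lesssim(\lambda\cN)^{2r-1}/L+\cB$. This completes (a).

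(b) The identity $u-\tilde u=\cT_\lambda^{-1}(\tT-\cT)\tilde u$ gives
\[
\|u\|_2^2=\langle\tilde u,\,u+(\tT-\cT)\cT_\lambda^{-1}u\rangle .
\]
Since $\E\|(\tT-\cT)\cT_\lambda^{-1}u\|_2^2\le\kappa^2\|u\|_2^2/(L\lambda)$, Markov's inequality shows that $\|\tilde u\|_2\ge\|u\|_2/2$ except with probability $\kappa^2/(L\lambda)$.

Next, $\Tr(\widehat\cQ\cQ)$ and $\Tr\widehat\cQ$ are means of $L$ independent variables in $[0,\kappa^2/\lambda]$. Their expectations are $\cN_2\ge1/4$ and $\cN\ge1/2$. By Chebyshev's inequality, both are at least half their expectations except with probability $C/(L\lambda)$. The Cauchy--Schwarz inequality then gives $\|\widehat\cQ\|_\HS^2\ge\cN_2/4$. It also gives $\|\widehat\cQ\|_\HS^2\ge\cN^2/(4L)$, because $\widehat\cQ$ has rank at most $L$. Now use \eqref{eq:NQ}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Put $\Delta^2=\delta^2+t/N$, and fix features in the event of Lemma~\ref{lem:rf}(a). Since $N\lambda\ge1/A$,
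\begin{equation}\label{eq:H}
\widetilde\cB+h^4+\frac{\widetilde\cN_2+t}N+\frac{\widetilde\cN}{\lambda N^2}\lesssim\Delta^2\le A\lambda .
\end{equation}
We use the pilot with $a=1$.

\emph{Step 1: the pilot.} We claim that, with probability at least $1-Ce^{-t}$,
\begin{equation}\label{eq:step1}
\|e_1\|_2\lesssim\Delta,\qquad\DD_N(\bar e_1)+\DD_N(-\bar e_1)\lesssim\Delta^2 .
\end{equation}
We have $e_1=-\lambda\tilde u-\cS\Sigma_\lambda^{-1}\xi/2$. Apply \eqref{eq:bous} to the centred variables $X_i=\psi_i\cS\Sigma_\lambda^{-1}z_i$, for which $\E\|X\|_2^2\le\widetilde\cN_2$, $\nu=1$ and $B=\kappa/\sqrt\lambda$. Since $t\le AN\lambda$, this gives the first bound.

For the second bound we use Lemma~\ref{lem:pilot} with \eqref{eq:mM}. The $m_i$ are bounded by a constant, because $\|\Sigma_\lambda^{-1}\cS^*\fs\|^2\le\langle\fs,\tT_\lambda^{-1}\fs\rangle\lesssim1$. By \eqref{eq:q}, $\E m_i^2\lesssim\widetilde\cB+h^4$. Hence \eqref{eq:bous} gives $\|\vm\|^2\lesssim N\Delta^2$.

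The symmetric matrix $-2\vM$ has the same nonzero eigenvalues as the mean $\widehat\cQ$ of $w\otimes w$ over the sample, where $w=\Sigma_\lambda^{-1/2}z(x)$. By \eqref{eq:H}, $1\le t\lesssim N\lambda$ and $\widetilde\cN\lesssim(N\lambda)^2$. Thus $t+\log(2+\widetilde\cN)\lesssim N\lambda$, and Lemma~\ref{lem:cov} applies with $n=N$. It gives $\|\vM\|\lesssim1$ and $\|\vM\|_\HS^2\lesssim N\Delta^2$. Lemma~\ref{lem:pilot} now proves \eqref{eq:step1}.

\emph{Step 2: curvature.} Let $R=\Lambda\Delta$ for a constant $\Lambda\ge1$, and put
\[
\varrho=\min\{M_1/(2\kappa),\,R/\sqrt\lambda\},\qquad\mathcal V=\{v:\|f_v\|_2=R,\ \|v\|\le\varrho\}.
\]
We claim that, if $\Lambda$ is sufficiently large, then with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:step2}
\DD_N(f_v)\ge\underline fR^2/32\qquad\text{for all }v\in\mathcal V .
\end{equation}
On $\mathcal V$ we have $\|v\|_\lambda\le2R$. Lemma~\ref{lem:net} gives a net $\mathcal U\subseteq\mathcal V$ with $L^2$ accuracy $\underline fR/(8\bar f)$ and $\log|\mathcal U|\lesssim\widetilde\cN_2$. Apply Lemma~\ref{lem:sub} to each function $g=f_{v'}/2$, $v'\in\mathcal U$, with $t'=t+\log|\mathcal U|\lesssim N\Delta^2$. By \eqref{eq:H},
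\[
\epsilon(t')\lesssim\Delta+\Delta^2/\sqrt\lambda\lesssim\Delta,
\]
with constants that do not depend on $\Lambda$. Let $v\in\mathcal V$ and let $v'$ be its net point. Then $f_v-g=g+f_{v-v'}$, $\|g\|_2=R/2$ and $\|g\|_\infty\le M_1/4$. Using $\DD_N(g)\ge0$ and \eqref{eq:G}, we find
\[
\DD_N(f_v)\ge\frac{\underline f}2\|g\|_2^2-\bar f\|g\|_2\|f_{v-v'}\|_2-CR\sqrt{R\Delta}\ge\Big(\frac{\underline f}{16}-\frac C{\sqrt\Lambda}\Big)R^2 .
\]
This proves \eqref{eq:step2}.

\emph{Step 3: conclusion.} Put $v=\hat v/2$. Convexity gives $2\DD_N(f_v)\le\DD_N(\bar e_1+f_{\hat v})+\DD_N(-\bar e_1)$. By \eqref{eq:basic} and \eqref{eq:step1}, there is a constant $C_1$, not depending on $\Lambda$, such that
\begin{equation}\label{eq:step3}
4\lambda\|v\|^2+2\DD_N(f_v)\le C_1\Delta(\|f_v\|_2+\Delta).
\end{equation}
Fix $\Lambda>32C_1/\underline f$ large enough for Step 2. Suppose that $\|f_v\|_2>R$, so that the right side of \eqref{eq:step3} is at most $2C_1\Delta\|f_v\|_2$. If $Rv/\|f_v\|_2$ belonged to $\mathcal V$, then convexity and \eqref{eq:step2} would give $2\DD_N(f_v)\ge\underline fR\|f_v\|_2/16$, contradicting \eqref{eq:step3}. Hence $\|v\|>\varrho\|f_v\|_2/R$. Since $\Delta^2\le A\lambda$, we have $\lambda\varrho^2/R^2\ge c$. Now \eqref{eq:step3} gives $4c\|f_v\|_2^2\le2C_1\Delta\|f_v\|_2$.

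In all cases $\|f_v\|_2\lesssim\Delta$. Therefore $\|\fh-\fs\|_2\le\|e_1\|_2+2\|f_v\|_2\lesssim\Delta$. \qed

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}

First fix the features. The left side of \eqref{eq:basic} is nonnegative. Hence, for every $a\ge1$,
\begin{equation}\label{eq:low}
\|\fh-\fs\|_2^2\ge\|e_a\|_2^2+2\langle e_a,f_{\hat v}\rangle\ge\|e_a\|_2^2-\DD_N(\bar e_a)/a .
\end{equation}
Put $V_a=\widetilde\cN_2(\lambda/a)/(4a^2N)$ and $v_0=\tau(1-\tau)/2$. Since $\xi$ is centred, \eqref{eq:psi} shows that, for $h_0$ small,
\[
\E\|e_a\|_2^2\ge\widetilde\cB(\lambda/a)+v_0V_a .
\]
In \eqref{eq:mM}, we have $\E\|\vm\|^2/N\le2\widetilde\cB(\lambda/a)+Ch^4$. The off-diagonal entries of $\vM$ contribute at most $V_a$ to $\E\|\vM\|_\HS^2/N$. The diagonal entries contribute at most $\kappa^2\widetilde\cN(\lambda)/(4\lambda N^2)$, by \eqref{eq:w} and $\Sigma_{\lambda/a}^{-1}\preceq a\Sigma_\lambda^{-1}$. Lemma~\ref{lem:pilot} therefore gives
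\[
\E\DD_N(\bar e_a)\le c_1\{2\widetilde\cB(\lambda/a)+V_a\}+C\{h^4+\widetilde\cN(\lambda)/(\lambda N^2)\}.
\]
Take $a=\max(1,4c_1,2c_1/v_0)$. Note that $\widetilde\cB(\lambda/a)\ge\widetilde\cB(\lambda)/a^2$ and $\widetilde\cN_2(\lambda/a)\ge\widetilde\cN_2(\lambda)$. By \eqref{eq:low},
\[
\E\big(\|\fh-\fs\|_2^2\mid\omega_1,\dots,\omega_L\big)\ge c\,(\widetilde\cB+\widetilde\cN_2/N)-C\{h^4+\widetilde\cN/(\lambda N^2)\}.
\]
Use Lemma~\ref{lem:rf} with $t$ a large constant. If the constant in the hypothesis on $L$ is large enough, both parts of the lemma hold on an event of probability at least $1/2$. On this event $\widetilde\cN\lesssim\cN$, because $\cN\ge1/2$. Off this event the error is nonnegative. Taking expectations proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:asym}}

Condition~\ref{c:feat} holds with $\phi(x,\omega)=\omega_0+\omega_x$, where the coordinates of $\omega$ are independent random signs. The eigenvalues are $1+N^{-3}$, once, and $N^{-3}$, with multiplicity $N^3-1$. Thus $\lambda\cN\to1$ and $\cN_2\le2$, while $\cB=0$. This gives the first assertion.

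The estimator has the form $b+g_x$, with penalty $\lambda(b^2+\sum_xg_x^2)$. With probability tending to one, the $x_i$ are distinct. In that case, fix $b$ and minimize over $g$. This gives $g_x=0$ off the sample and $g_{x_i}=-\eta\,\Psi((b-y_i)/\eta)$, where $\eta=1/(2N\lambda)$ and $\Psi$ is the projection onto $[-\tau,1-\tau]$. The minimized objective has the strictly increasing derivative
\[
\Psi_N(b)=\frac1N\sum_{i=1}^N\Psi((b-y_i)/\eta)+2\lambda b .
\]
Let $V$ be uniform on $[-\tau,1-\tau]$, and let $F$ be the distribution function of $y$. Since $\Psi(u)=\PP(V\le u)-\tau$, we have for each fixed $a\in\mathbb R$
\[
\E\Psi_N(a\eta)=\E F(\eta(a-V))-\tau+2\lambda a\eta=F'(0)\,\eta\,\{a-(1/2-\tau)\}+o(\eta).
\]
The variance of $\Psi_N(a\eta)$ is at most $1/N\ll\eta^2$. Hence the root $\hat b$ of $\Psi_N$ satisfies $\hat b/\eta\to1/2-\tau$ in probability. Finally, $\|g\|_2\le\eta/N$ and $\eta^2\sim\cN/(4\lambda N^2)$. \qed

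\section{Proof of Theorem~\ref{thm:exact}}

The hypotheses imply $h\to0$ and $N\lambda\to\infty$. Lemma~\ref{lem:rf}(a), with $t\to\infty$ slowly, shows that with probability tending to one
\[
\widetilde\cB+h^4+\widetilde\cN_2/N\lesssim\delta^2,\qquad\widetilde\cN/(\lambda N^2)=o(\delta^2).
\]
We work on the event of that lemma. Write $\|g\|_W^2=\E\{W(x)g(x)^2\}$ and
\[
e=f_{\beta_{\rm lin}}-q=b+\chi,\qquad b=f_{\bar\beta}-q,\qquad\chi=-\frac1N\sum_{i=1}^N\psi_i\Gamma(\cdot,x_i),
\]
where $\Gamma(x,x')=\langle z(x),H_{2\lambda}^{-1}z(x')\rangle$. Since $c\Sigma_\lambda\preceq H_{2\lambda}\preceq C\Sigma_\lambda$, the integral operator of $\Gamma$ has norm $O(1)$, and
\begin{equation}\label{eq:Gamma}
\begin{gathered}
|\Gamma(x,x')|+\|\Gamma(x,\cdot)\|_2^2\lesssim1/\lambda,\qquad\E\Gamma(x_1,x_1)^2\lesssim\widetilde\cN/\lambda,\\
\E\Gamma(x_1,x_2)^2=\Tr\{(\Sigma H_{2\lambda}^{-1})^2\}\asymp\widetilde\cN_2 .
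\end{gathered}
\end{equation}
Call a function $g$ \emph{small} if $\|g\|_2=O_\PP(\delta)$ and $\|g\|_3^3=o_\PP(\delta^2)$.

\emph{Step 1: $b$ and $\chi$ are small.} Let $\beta^\circ=\cS^*\tilde u$. Then $f_{\beta^\circ}=\tT\tilde u=\fs-\lambda\tilde u$, and
\[
H_{2\lambda}(\bar\beta-\beta^\circ)=\cS^*\{W(q-\fs+\lambda\tilde u)-2\lambda\tilde u\}.
\]
The function in braces has $L^2$ norm $O(\delta)$, so $\|\bar\beta-\beta^\circ\|_\lambda\lesssim\delta$. As $\|\beta^\circ\|\lesssim1$, it follows that $\|b\|_2\lesssim\delta$ and $\|b\|_\infty\lesssim1$. Now decompose
\[
b=f_{\bar\beta-\beta^\circ}+\tT(\tilde u-u)+(\fs-q)+(\cT u-\fs)+(\tT-\cT)u .
\]
The first two terms are uniformly $O(\delta/\sqrt\lambda)$; for the second, use Lemma~\ref{lem:rf}(a). The third is uniformly $O(h^2)$. The fourth is bounded by $\kappa\|\cT u-\fs\|_{\mathcal H}$. This is $O(\lambda^{r-1/2})$, and for a fixed problem it tends to zero by dominated convergence.

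The fifth term vanishes if $L=\infty$. Otherwise, at each $x$, it is the centred mean of the $L$ variables $\langle\phi_{\omega_l},u\rangle\phi(x,\omega_l)$. These have variance $O(1)$ and are bounded by $\kappa^2\|u\|_2\lesssim\lambda^{-1/2}\lesssim L^{1/2}$. By Bernstein's inequality, the set of $x$ where the fifth term exceeds $L^{-1/4}$ in absolute value has expected measure at most $2\exp(-cL^{1/4})$. This is $o(\delta^2)$, because $\delta^2\ge(\lambda\cN)^{2r-1}/L\gtrsim L^{-2}$ and $L\to\infty$. Thus $b$ is bounded, and it is uniformly $o(1)$ off a set of measure $o_\PP(\delta^2)$. Hence $b$ is small. From now on we condition on the features.

By \eqref{eq:Gamma}, $\E\|\chi\|_2^2\lesssim\delta^2$. Rosenthal's inequality bounds the third absolute moment of a sum of independent centred variables by a constant times its variance to the power $3/2$ plus the sum of their third absolute moments. Applied at each $x$, it gives
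\[
\E\|\chi\|_3^3\lesssim(\widetilde\cN_2/N)\{(N\lambda)^{-1/2}+(N\lambda)^{-1}\}=o(\delta^2).
\]
So $\chi$ is small. The same holds for the part of $\chi$ that comes from any fixed subset of the sample.

\emph{Step 2: expansion around an independent function.} Let $I$ be a set of at least a fixed fraction of the indices, and let $\DD_I$ be the analogue of $\DD_N$ for these observations. Let $g$ be small and independent of them. We claim that
\begin{equation}\label{eq:exp}
\begin{gathered}
\DD_I(g)\le\tfrac12\|g\|_W^2+o_\PP(\delta^2),\\
\inf_{\|v\|_\lambda\le\delta}\big\{\DD_I(g+f_v)-\tfrac12\|g+f_v\|_W^2\big\}\ge-o_\PP(\delta^2).
\end{gathered}
\end{equation}
By conditioning, we may take $g$ deterministic, with $\|g\|_2=O(\delta)$ and $\|g\|_3^3=o(\delta^2)$. Since $\|f_v\|_\infty\le\kappa\delta/\sqrt\lambda\to0$, the functions $g_v=g+f_v$ obey the same bounds uniformly in $v$. By Condition~\ref{c:dens} and \eqref{eq:q}, the conditional density of $\zeta_i$ at a point $a$ is within $C(|a|+h)$ of $W(x_i)$. Together with \eqref{eq:D}, this shows that $Y=D_i(g_v(x_i))$ satisfies, uniformly in $v$,
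\[
\E Y=\tfrac12\|g_v\|_W^2+o(\delta^2),\qquad\E Y^2\le\bar f\|g_v\|_3^3=o(\delta^2).
\]
The first line of \eqref{eq:exp} follows from Chebyshev's inequality.

For the second line, fix $\eta\in(0,1)$ and take the net $\mathcal U$ of Lemma~\ref{lem:net} for the ball $\|v\|_\lambda\le\delta$. Put $t'=N\delta^2+\log|\mathcal U|=O(N\delta^2)$. For $Y\ge0$, the inequality $e^{-a}\le1-a+a^2/2$, $a\ge0$, and a Chernoff bound give $\bar Y\ge\E Y-(2t'\E Y^2/|I|)^{1/2}$ with probability at least $1-e^{-t'}$. So, with probability tending to one,
\[
\DD_I(g_{v'})\ge\tfrac12\|g_{v'}\|_W^2-o(\delta^2)\qquad\text{for all }v'\in\mathcal U .
\]
Apply Lemma~\ref{lem:sub} to the observations in $I$ at each $g_{v'}$. Here $\epsilon(t')=o(\delta)$, because $\widetilde\cN/(\lambda N^2)\ll\delta^2\ll\lambda$. For $v$ with net point $v'$, the lemma and \eqref{eq:G} give $\DD_I(g_v)\ge\DD_I(g_{v'})-O(\eta\delta^2)-o(\delta^2)$. Also $\|g_v\|_W^2-\|g_{v'}\|_W^2=O(\eta\delta^2)$. The constants in the two terms $O(\eta\delta^2)$ do not depend on $\eta$, and $\eta$ is arbitrary. This proves \eqref{eq:exp}.

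\emph{Step 3: expansion around $e$.} We show that \eqref{eq:exp} holds for the full sample with $g=e$, although $e$ depends on that sample. Fix $J\ge4$ and put $\vartheta=J^{-1/2}$. Split the indices into folds $I_1,\dots,I_J$ whose sizes differ by at most one. Let $\chi_j$ be the part of $\chi$ that comes from $I_j$. Then $e-\chi_j$ is small and independent of the observations in $I_j$, and $\E\|\chi_j\|_2^2\lesssim\vartheta^2\delta^2$. For real $a$ and $a'$, convexity and nonnegativity of $D_i$ give
\begin{equation}\label{eq:cvx}
D_i((1-\vartheta)a)-\vartheta\bar D_i(a'/\vartheta)\le D_i(a+a')\le D_i(a/(1-\vartheta))+\vartheta\bar D_i(a'/\vartheta).
\end{equation}
We use this for $i\in I_j$, with $a=(e-\chi_j+f_v)(x_i)$ and $a'=\chi_j(x_i)$. The average of the correction terms is
\[
Z=\frac\vartheta N\sum_{j=1}^J\sum_{i\in I_j}\bar D_i(\chi_j(x_i)/\vartheta).
\]
Lemma~\ref{lem:pilot} applies with $\vm=0$ and with the block-diagonal matrix whose entries within a fold are $-\Gamma(x_i,x_l)/(N\vartheta)$. By \eqref{eq:Gamma},
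\[
\E Z\lesssim\vartheta^{-1}\{\widetilde\cN_2/(NJ)+\widetilde\cN/(\lambda N^2)\}\le C\vartheta\delta^2+o(\delta^2).
\]
On each fold, apply the first line of \eqref{eq:exp} to $(e-\chi_j)/(1-\vartheta)$ and the second line to $(1-\vartheta)(e-\chi_j)$. Then remove $\chi_j$ and the factors $1-\vartheta$ from the quadratic forms by Young's inequality. With \eqref{eq:cvx}, this proves both lines of \eqref{eq:exp} for $\DD_N$ and $g=e$, up to the additional error
\[
Z+C\Big\{\vartheta(\|e\|_2^2+\delta^2)+\vartheta^{-1}\sum_{j=1}^J\frac{|I_j|}N\|\chi_j\|_2^2\Big\}.
\]
Its expectation is at most $C\vartheta\delta^2+o(\delta^2)$, where $C$ does not depend on $J$. Since $J$ is arbitrary, Markov's inequality completes the step.

\emph{Step 4: conclusion.} The definition of $\beta_{\rm lin}$ gives $\xi+2\lambda\beta_{\rm lin}=-\cS^*(We)$. By \eqref{eq:knight} and Step 3, uniformly over $\|v\|_\lambda\le\delta$,
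\begin{align*}
\widehat{\mathcal L}(\beta_{\rm lin}+v)-\widehat{\mathcal L}(\beta_{\rm lin})
&=\lambda\|v\|^2-\langle We,f_v\rangle+\DD_N(e+f_v)-\DD_N(e)\\
&\ge\lambda\|v\|^2+\tfrac12\|f_v\|_W^2-o_\PP(\delta^2).
\end{align*}
For each fixed $\eta\in(0,1)$, this is positive on the sphere $\|v\|_\lambda=\eta\delta$ with probability tending to one. Convexity then gives $\|\hat\beta-\beta_{\rm lin}\|_\lambda=o_\PP(\delta)$, which proves the first assertion.

It remains to expand $\|f_{\beta_{\rm lin}}-\fs\|_2^2=\|(f_{\bar\beta}-\fs)+\chi\|_2^2$. By \eqref{eq:psi} and \eqref{eq:Gamma},
\[
\E\|\chi\|_2^2=\frac{\tau(1-\tau)+O(h)}N\Tr\{(\Sigma H_{2\lambda}^{-1})^2\}.
\]
The centred variables $X_i=\psi_i\Gamma(\cdot,x_i)$ have a covariance operator of norm $O(1)$ and trace $O(\widetilde\cN_2)$, and $\|X_i\|_2^2\lesssim1/\lambda$. Hence the cross term $\langle f_{\bar\beta}-\fs,\chi\rangle$ has mean zero and variance $O(\delta^2/N)$. Likewise,
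\[
\operatorname{Var}(\|\chi\|_2^2)\le\frac{\E\|X_1\|_2^4}{N^3}+\frac{2\E\langle X_1,X_2\rangle^2}{N^2}\lesssim\frac{\widetilde\cN_2}{\lambda N^3}+\frac{\widetilde\cN_2}{N^2}\lesssim\frac{\delta^2}N .
\]
Since $\delta^2/N\ll\delta^4$, the second assertion follows. \qed

\section{Proof of Corollary~\ref{cor:gauss}}

Put $\pi_p=(1-e^{-2/p})/2\sim1/p$. On the hypercube, $k(x,x')=\prod_{l=1}^p(1-\pi_p+\pi_px^{(l)}x'^{(l)})$, where $x^{(l)}$ is the $l$-th coordinate. The products of $i$ distinct coordinates are therefore orthonormal eigenfunctions, with eigenvalue $\nu_i=\pi_p^i(1-\pi_p)^{p-i}$ and multiplicity $\binom pi$. The $\nu_i$ decrease, $\Tr\cT=1$, and $\nu_i\asymp p^{-i}$ for fixed $i$. The choice of $j$ gives $\nu_{j+1}\ll N^{-1/2}\ll\nu_j$.

(a) At $\lambda=N^{-1/2}$ we have $\cN\le N^{1/2}$ and
\[
\cB\le R_0^2\max_i\frac{\lambda^2\nu_i}{(\nu_i+\lambda)^2}\lesssim\frac{\lambda^2}{\nu_j}+\nu_{j+1}\asymp\epsilon_N^2,\qquad
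\frac{\cN_2}N\lesssim\frac{p^j}N+\frac{\nu_{j+1}}{N\lambda^2}\asymp\epsilon_N^2 .
\]
The remaining terms of \eqref{eq:delta} sum to at most $h^4+1/N+2/L\lesssim\epsilon_N^2$. Since $\epsilon_N^2$ is smaller than $\lambda$ by a power of $N$, both hypotheses of Theorem~\ref{thm:upper} hold for large $N$.

(b) Fix $i\in\{j,j+1\}$, and put $d=\binom pi$ and $a^2=\min(1/N,\nu_i/d)$. Consider the $2^d$ targets with coefficients $\pm a$ on the eigenfunctions of degree $i$. Each has $\|g^\star\|_2\le1$. If two of them differ in one sign, their sample laws have Kullback--Leibler divergence $2Na^2\le2$. By Assouad's lemma \citep[Theorem 2.12]{tsybakov2009}, every estimator has expected squared error at least $c\,da^2$ at one of these targets. Projecting an estimator onto their convex hull does not increase its error, and bounds its squared error by $4da^2$. The lower bound therefore also holds with constant probability. Finally, $da^2\asymp p^j/N$ for $i=j$, and $da^2\asymp p^{-j-1}$ for $i=j+1$.

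(c) The claim is clear if $\lambda\ge N^{-1/2}$. If $\lambda<N^{-1/2}$, then $\cN(\lambda)\ge\binom p{j+1}\nu_{j+1}/(\nu_{j+1}+N^{-1/2})\gtrsim N^{1/2}$. \qed

\end{document}
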